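# Smoothing Away the Bad Local Minima of Overparameterized Deep ReLU Networks with Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Width lowers the barriers in the loss landscape of a ReLU network, but bad local minima can persist at every width. We show that an explicit, data-independent correction of the regularizer removes them. We consider fully connected ReLU networks of any depth $d$ with a path-norm penalty, a smooth convex Lipschitz loss such as cross-entropy, and inputs with a bounded second-moment matrix. At width $Kl$, with $K$ large, the correction has size $O(d/K)$, apart from an arbitrarily small multiple of a polynomial that fixes the scale of each neuron. We prove that (i) *every* local minimum of the corrected objective exceeds the *global* minimum at width $l$ by at most $O(\sqrt{d/K})$, and (ii) all sublevel sets above this band are connected. The constants do not depend on $l$, the input dimension or the sample size.

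For an arbitrary convex Lipschitz loss, also smoothing the loss puts every local minimum at width $m$ within $O(m^{-1/(2d+1)})$ of the infinite-width optimum. For one hidden layer we obtain the optimal rate $O(m^{-1/2})$. A variant for weight decay bounds the risk of all local minima, at a larger width. Saddles behave differently: on a two-point dataset, every coercive, locally Lipschitz small perturbation of the objective has a critical point with constant excess loss. We give no bound on training time.

**Keywords:** ReLU networks, overparameterization, loss landscape, local minima, sublevel set connectivity, Lipschitz losses

## 1 Introduction

A long-standing picture of deep learning holds that the local minima of a large network lie in a narrow band above the global minimum. Choromanska et al. (2015) derived it in a spin-glass model. For actual one-hidden-layer ReLU networks, Freeman and Bruna (2017) proved that the *energy gap*, the extra loss needed to join two points of a sublevel set, vanishes as the width grows. Baturin (2026a,b) extended this to convex Lipschitz losses, interpreted it as an asymptotic smoothing that leaves essentially no bad local minima, and left deeper networks open.

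A small energy gap makes bad local minima shallow, but they can still exist (Section 5.1). One could fill in each shallow valley. Doing so requires knowing where the valleys are, and it leaves plateaus, which are again local minima. We ask whether the smoothing can actually be carried out: *is there one formula, close to the training objective, that has no bad local minimum for any data distribution?* We give such a formula at every depth.

**Contributions.** All results assume a convex Lipschitz loss and inputs with a bounded second-moment matrix.

1. **No bad local minima at any depth.** For smooth losses we add a term of size $O(d/K)$ to the path-norm penalty, together with an arbitrarily weak scale-fixing term. Every local minimum at width $Kl$ is then as good as the best network of width $l$, up to $O(\sqrt{d/K})$, and the higher sublevel sets are connected (Theorem 2). For a fixed accuracy, overparameterization by a factor linear in the depth suffices. The network and the loss are unchanged, and minima cannot escape to infinity.

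2. **Rates in the width.** For any convex Lipschitz loss, an explicit smoothed objective has all its local minima within $O(m^{-1/(2d+1)})$ of the optimum over all widths. For one hidden layer the rate is $O(m^{-1/2})$, which is optimal among dimension-free rates (Theorem 5 and Section 5.2). Theorem 6 treats weight decay.

3. **What smoothing cannot remove.** On a two-point dataset, at every depth and every width $m\ge2$, each coercive, locally Lipschitz small perturbation of the objective has a bad critical point (Proposition 7).

The construction divides the network into $K$ lanes of width $l$ and penalizes only the cheapest lane. The penalty is steep enough to detach that lane from the rest, and concave enough to make any small use of it unstable. So every local minimum has an empty lane. The penalty also has a small slope at the empty lane, so a better narrow network could be grown there if one existed.

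## 2 Preliminary

**Network model.** Let $Z(t)=\max\{0,t\}$ act elementwise. A network of depth $d\ge2$ and width $m$ is

$$\Phi_\theta(x)=W^dZ\big(W^{d-1}\cdots Z(W^1x)\big),\qquad \theta=(W^1,\dots,W^d).$$

It has input $x\in\mathbb R^n$, output in $\mathbb R^q$, and $d-1$ hidden layers of $m$ neurons. Biases can be represented by a constant input coordinate and one extra neuron per layer.

An *edge* $e$ is a row of $W^1$, an entry of one of $W^2,\dots,W^{d-1}$, or a column of $W^d$. Its Euclidean norm is $|\theta_e|$. There are at most $dm^2$ edges. A *path* selects one neuron in each hidden layer, and its weight is the product of the norms of its $d$ edges. Set

$$P(\theta)=\sum_{\text{paths }\pi}\ \prod_{e\in\pi}|\theta_e|,\qquad B(\theta)=\sum_e|\theta_e|^{2d}.$$

Here $P$ is the path norm (Neyshabur et al., 2015). For $t\ge0$,

$$\Phi_{t^{1/d}\theta}=t\,\Phi_\theta,\qquad P(t^{1/d}\theta)=t\,P(\theta),\qquad B(t^{1/d}\theta)=t^2B(\theta).\tag{1}$$

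*Rescaling* a neuron multiplies its incoming edges by $u>0$ and its outgoing edges by $1/u$. This preserves $\Phi_\theta$ and every path weight. A *parallel sum* places networks side by side and adds their outputs. The quantities $\Phi$, $P$ and $B$ are additive over parallel sums.

**Loss function and regularization.** The distribution of $(X,Y)$ may be a population or an empirical one. The loss $\mathcal L(y,\cdot)$ is nonnegative, convex and Lipschitz. We normalize so that

$$\mathcal L(y,\cdot)\text{ is 1-Lipschitz},\qquad \mathbb E\,\mathcal L(Y,0)\le1,\qquad \|\mathbb E\,XX^\top\|_{\rm op}\le1.$$

The loss is *$H$-smooth* if $\nabla\mathcal L(y,\cdot)$ is $H$-Lipschitz, with $H>0$. After normalization, the logistic, multiclass cross-entropy and Huber losses are of this type. For $0<\kappa\le1$ define

$$R(f)=\mathbb E\,\mathcal L(Y,f(X)),\qquad F(\theta)=R(\Phi_\theta)+\kappa P(\theta).$$

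For $d=2$, $q=1$ and unit first-layer rows, $F$ is the $\ell_1$-regularized risk of Baturin (2026a). Let $e(l)$ be the infimum of $F$ at depth $d$ and width $l$, and let $e_\infty=\inf_l e(l)$.

**Loss sublevel sets.** We write $\Omega_G(\lambda)=\{\theta:G(\theta)\le\lambda\}$. Local minima refer to the Euclidean topology on the weights and need not be strict.

**Lanes.** Fix $1\le l\le m$ and put $K=\lfloor m/l\rfloor$. Fix $K$ disjoint *lanes*, each consisting of $l$ neurons from every hidden layer. An edge is *inside* lane $b$ if all its hidden endpoints belong to the lane, *outside* if none does, and *crossing* otherwise. Let $\theta^b$ retain only the inside edges and $\theta^{-b}$ only the outside edges. Define

$$s_b=P(\theta^b),\qquad c_b=P(\theta)-P(\theta^b)-P(\theta^{-b}).$$

Thus $c_b$ is the total weight of the paths that use a crossing edge. A path meets at most $d-1$ lanes, so

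$$\sum_{b=1}^K(s_b+c_b)\le(d-1)P(\theta).\tag{2}$$

A lane is *empty* if all its inside and crossing edges vanish. For a network $\vartheta$ of width $l$, we write $\vartheta_{[b]}$ for its copy in lane $b$, with all other edges zero.

**The corrected objective.** Given $\eta>0$, put

$$\gamma=\sqrt{\eta/H},\qquad \epsilon=2\sqrt{H\eta},\qquad p(s)=\eta-H\max\{\gamma-s,0\}^2\quad(s\ge0).\tag{3}$$

So $p(s)=\epsilon s-Hs^2$ on $[0,\gamma]$, and $p=\eta$ afterwards. We study

$$G(\theta)=F(\theta)+\min\Big\{\eta,\ \min_{b\le K}\big[c_b+p(s_b)\big]\Big\}+\delta B(\theta),\tag{4}$$

where $\delta$ is any number with

$$0<\delta\le\frac{\min\{H/4,\ \kappa^2\eta\}}{(dm)^2}.\tag{5}$$

The correction $G-F$ involves no data. Each path norm in it takes one pass through the network to compute. The function $G$ is locally Lipschitz and coercive. It satisfies $G\ge F$ everywhere, and

$$G\le F+2\eta\quad\text{on}\quad\mathcal B=\{\theta:B(\theta)\le(dm/\kappa)^2\}.\tag{6}$$

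By Lemma 1(b) below, every network with $F\le1$ has a representative in $\mathcal B$ with the same function and path norm.

**Notation.** For functions of $X$, $\|\cdot\|$ is the $L^2$ norm. The functional $R$ is convex and 1-Lipschitz in this norm. For an $H$-smooth loss we write $\langle R'(f),g\rangle=\mathbb E\langle\nabla\mathcal L(Y,f(X)),g(X)\rangle$, and we have

$$R(f+g)+R(f-g)-2R(f)\le H\|g\|^2.\tag{7}$$

## 3 Smooth Convex Loss: Local Minima and Connectivity

We first collect three facts about path norms. The first two are standard in substance (Neyshabur et al., 2015; Gonon et al., 2025).

**Lemma 1 (Control by the path norm)**

(a) *If $\theta'$ is obtained by multiplying each edge of $\theta$ by a number in $[0,1]$, then $\|\Phi_\theta-\Phi_{\theta'}\|\le P(\theta)-P(\theta')$. In particular, $\|\Phi_\theta\|\le P(\theta)$.*

(b) *Every $\theta$ has a representative with the same function and path norm whose edges all have norm at most $P(\theta)^{1/d}$.*

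(c) *Call $\theta$ balanced if, at each hidden neuron, $|\theta_e|^{2d}$ has the same sum over incoming edges as over outgoing edges. A balanced $\theta$ satisfies $B(\theta)\le(dm)^2P(\theta)^2$.*

**Proof** For a hidden neuron $i$, let $h_i$ be its activation. Let $r_i$ be the total weight of the partial paths from the input to $i$, and $o_i$ that of the partial paths from $i$ to the output. Put $r=1$ at the input and $o=1$ at the output. Induction over layers gives $\|h_i\|\le r_i$.

(a) Multiply a single edge $e$, from $i$ to $j$, by $t\in[0,1]$. The signal entering $j$ changes by at most $(1-t)|\theta_e|r_i$ in norm. Since $Z$ is 1-Lipschitz, the output changes by at most $(1-t)|\theta_e|r_io_j$. This is exactly the decrease of $P$. Change the edges one at a time and sum.

(b) A neuron with $r_i=0$ outputs zero, so we may set its incident edges to zero. Rescale every other neuron to have $r_i=1$. We call the result the *normal form*. Its nonzero first-layer rows have unit Euclidean norm, its other nonzero hidden rows have unit $\ell_1$ norm, and the column norms of $W^d$ sum to $P$. If $P>0$, multiply $W^1,\dots,W^{d-1}$ by $P^{1/d}$ and $W^d$ by $P^{-(d-1)/d}$. If $P=0$, take the zero network.

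(c) The numbers $|\theta_e|^{2d}$ form a flow of value $B/d$ from the input to the output. This flow decomposes into at most $dm^2$ path flows. Hence some path has $|\theta_e|^{2d}\ge B/(dm)^2$ on each of its $d$ edges. Its squared weight is at least $B/(dm)^2$. ■

A network with $F\le F(0)\le1$ has $P\le1/\kappa$. By part (b) and compactness, $e(l)$ is therefore attained by a network with $P\le1/\kappa$ and $B\le dl^2/\kappa^2$.

**Theorem 2 (No bad local minima)** *Let the loss be $H$-smooth. Suppose that one of the following holds:*

$$\frac d{\kappa K}\le\eta\le\frac1{4H},\qquad\text{or}\qquad d=2\ \text{ and }\ \eta\ge\frac{4H}{(\kappa K)^2}.\tag{8}$$

*Then the objective $G$ in (4) has these properties.*

(i) *Every local minimum $\theta$ of $G$ lies in $\mathcal B$, has an empty lane, and satisfies*

$$F(\theta)\le F(\theta^*)+\epsilon P(\theta^*)\tag{9}$$

*for every parallel sum $\theta^*$ of any number of networks of depth $d$ and width $l$. In particular, $F(\theta)\le e(l)+\epsilon/\kappa$.*

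(ii) *The set $\Omega_G(\lambda)$ is connected for every $\lambda\ge e(l)+\epsilon/\kappa+2\eta$.*

For $K\ge4Hd/\kappa$ we may take $\eta=d/(\kappa K)$. Every local minimum then satisfies

$$F(\theta)\le e(l)+2\sqrt{\frac{Hd}{\kappa^3K}}.$$

**Proof** Let $\theta$ be a local minimum of $G$, and write $f=\Phi_\theta$.

*Step 1: The path norm is bounded.* Replace $\theta$ by $t^{1/d}\theta$ with $t<1$. This multiplies each $s_b$ and $c_b$ by $t$, and $B$ by $t^2$, so $G-F$ does not increase. The convex function $\phi(t)=R(tf)+\kappa tP(\theta)$ must therefore satisfy $\phi'(1)\le0$:

$$\langle R'(f),f\rangle+\kappa P(\theta)\le0.\tag{10}$$

By convexity, $F(\theta)=\phi(1)\le\phi(0)\le1$. Hence $P(\theta)\le1/\kappa$.

*Step 2: The cheapest lane lies in the strictly concave range of $p$.* By (2), some lane has $s+c\le(d-1)/(\kappa K)$. Under the first alternative in (8), $p(s)\le\epsilon s\le s$, so this lane has $c+p(s)<\eta$. Under the second there are no crossing edges and $s\le\gamma/2$, so again $c+p(s)<\eta$.

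The minimum in (4) is thus attained by a lane $b$ with $p(s_b)<\eta$, that is, with $s_b<\gamma$. Put

$$G_b=F+c_b+p(s_b)+\delta B.$$

We have $G_b\ge G$ everywhere, with equality at $\theta$. So $\theta$ is a local minimum of $G_b$.

*Step 3: The lane is detached.* Multiply the crossing edges of lane $b$ by $t<1$. This leaves $\theta^b$ and $\theta^{-b}$ unchanged, so $P$ and $c_b$ decrease by the same amount. By Lemma 1(a), the risk increases by at most that amount. Hence $F+c_b+p(s_b)$ does not increase. Meanwhile $B$ strictly decreases unless all crossing edges are zero. They must therefore be zero, and

$$f=\Phi_{\theta^{-b}}+\Phi_{\theta^b}.$$

*Step 4: The lane is empty.* Rescaling a neuron by $u$ changes only the term $\delta B$ of $G$. Setting the derivative at $u=1$ to zero shows that $\theta$ is balanced. Lemma 1(c) and Step 1 give $\theta\in\mathcal B$. By Step 3, $\theta^b$ is also balanced, so

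$$B(\theta^b)\le(dm)^2s_b^2.\tag{11}$$

Let $\psi(t)=G_b(\theta^{-b}+t^{1/d}\theta^b)$. By (1),

$$\psi(t)=R(\Phi_{\theta^{-b}}+t\Phi_{\theta^b})+\kappa ts_b+p(ts_b)+\delta t^2B(\theta^b)+\text{const}.$$

For small $\tau>0$ we have $(1+\tau)s_b<\gamma$. Using (7), Lemma 1(a), (11) and (5),

$$\psi(1+\tau)+\psi(1-\tau)-2\psi(1)\le\tau^2s_b^2\big(H-2H+2\delta(dm)^2\big)\le-\frac H2\tau^2s_b^2.$$

Local minimality forces $s_b=0$. Then (11) gives $\theta^b=0$.

*Step 5: No narrow network gives a substantial improvement.* Let $\vartheta$ have width $l$. Since lane $b$ is empty, for $t\ge0$,

$$G_b(\theta+t^{1/d}\vartheta_{[b]})-G_b(\theta)=R(f+t\Phi_\vartheta)-R(f)+\kappa tP(\vartheta)+p(tP(\vartheta))+\delta t^2B(\vartheta).$$

The left side is nonnegative for small $t$. Dividing by $t$ and letting $t\downarrow0$ gives

$$\langle R'(f),\Phi_\vartheta\rangle\ge-(\kappa+\epsilon)P(\vartheta).\tag{12}$$

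Both sides are additive over parallel sums, so (12) holds for $\theta^*$. By convexity, (10) and (12),

$$R(\Phi_{\theta^*})\ge R(f)+\langle R'(f),\Phi_{\theta^*}-f\rangle\ge R(f)+\kappa P(\theta)-(\kappa+\epsilon)P(\theta^*).$$

This is (9). Taking for $\theta^*$ a minimizer at width $l$ completes the proof of (i).

*Step 6: Connectivity.* Put $\lambda_0=e(l)+\epsilon/\kappa+2\eta$. Fix a minimizer $\vartheta$ at width $l$ with $B(\vartheta)\le dl^2/\kappa^2$. For a local minimum $\theta$ with empty lane $b$, consider the path

$$\theta_t=(1-t)^{1/d}\theta+t^{1/d}\vartheta_{[b]},\qquad 0\le t\le1.$$

Along it, $\Phi$ and $P$ are affine in $t$, and $B(\theta_t)=(1-t)^2B(\theta)+t^2B(\vartheta)$. Thus $F(\theta_t)\le e(l)+\epsilon/\kappa$ and $\theta_t\in\mathcal B$. By (6), the path lies in $\Omega_G(\lambda_0)$. For $b\ne1$, the same formula joins $\vartheta_{[b]}$ to $\vartheta_{[1]}$. So all local minima lie in one path component of $\Omega_G(\lambda_0)$.

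Let $\lambda'>\lambda_0$. Each component of the bounded open set $\{G<\lambda'\}$ contains a local minimum, because $G=\lambda'$ on its boundary. This open set is therefore connected. Finally, for $\lambda\ge\lambda_0$,

$$\Omega_G(\lambda)=\bigcap_{\lambda'>\lambda}\overline{\{G<\lambda'\}}$$

is a nested intersection of compact connected sets, and so is connected. ■

The theorem gives global convergence to the band for descent with arbitrarily small random trial steps.

**Corollary 3 (Perturbed descent)** *Assume the hypotheses of Theorem 2, and fix any $\theta_0$ and $r>0$. At step $k$, draw $\xi_k$ uniformly from the ball of radius $r$, independently of the past. Then choose $\theta_{k+1}$ by any rule with $G(\theta_{k+1})\le\min\{G(\theta_k),G(\theta_k+\xi_k)\}$. Almost surely,*

$$\limsup_{k\to\infty} F(\theta_k)\le e(l)+\epsilon/\kappa.$$

**Proof** The iterates stay in a compact set. By continuity, a point that is not a local minimum has a neighborhood from which a step lowers $G$ by a fixed positive amount, with probability bounded below. Since $G\ge0$, the conditional Borel–Cantelli lemma shows that this neighborhood is almost surely visited finitely often. Countably many such neighborhoods cover all these points. So almost surely every accumulation point is a local minimum, and Theorem 2(i) applies. ■

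## 4 Asymptotic Landscape Smoothing with Width

We now compare local minima with the optimum over all widths, and we drop the smoothness assumption. The first ingredient is Maurey's sampling argument (Barron, 1993), applied layer by layer as in E and Wojtowytsch (2020).

**Lemma 4 (Sampling)** *For every integer $k\ge1$,*

$$e(k^{d-1})\le e_\infty+\frac{d-1}{\kappa\sqrt k}.$$

**Proof** Take a minimizer at any width, in normal form. It has $P\le1/\kappa$, and we may assume $P>0$.

We define random copies $\hat h_j$ of its nonzero neurons. A first-layer neuron is its own copy. For a later neuron $j$, draw $i_1,\dots,i_k$ independently with probabilities $|W_{ji}|$, take a fresh copy of each, and set

$$\hat h_j=Z\Big(\frac1k\sum_{\nu=1}^k\operatorname{sign}(W_{ji_\nu})\,\hat h_{i_\nu}\Big).$$

With exact activations in place of the copies, the average is unbiased and has root mean square error at most $k^{-1/2}$. By the triangle inequality and induction, copies in hidden layer $t$ have root mean square error at most $(t-1)k^{-1/2}$.

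At the output, draw $k$ columns $a_i$ of $W^d$ with probabilities $|a_i|/P$, and average the terms $P\,(a_i/|a_i|)\,\hat h_i$. The resulting network has width at most $k^{d-1}$, path norm $P$, and root mean square error at most $(d-1)P/\sqrt k$. Some realization has at most this error, and $R$ is 1-Lipschitz. Let the original width tend to infinity. ■

The second ingredient is the Moreau envelope

$$\mathcal L_H(y,z)=\min_v\Big\{\mathcal L(y,v)+\frac H2|z-v|^2\Big\}.$$

It is nonnegative, convex, 1-Lipschitz and $H$-smooth, and $\mathcal L-\frac1{2H}\le\mathcal L_H\le\mathcal L$. Let $G_H$ be the objective (4) built from $\mathcal L_H$. The symbols $F$ and $e_\infty$ still refer to the original loss.

**Theorem 5 (The band of local minima vanishes with width)** *Let the loss be convex and Lipschitz, normalized as in Section 2.*

(a) *Let $d\ge2$, and suppose that $\alpha=\frac{2d}\kappa m^{-1/(2d+1)}\le1$. There are $H,\eta,l$, depending only on $m,d,\kappa$, for which $|G_H-F|\le\alpha/2$ on $\mathcal B$, every local minimum of $G_H$ has $F\le e_\infty+3\alpha$, and $\Omega_{G_H}(\lambda)$ is connected for all $\lambda\ge e_\infty+3\alpha$.*

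(b) *Let $d=2$, $m\ge2$, $l=1$ and $\eta=4H/(\kappa m)^2$. If the loss is $H$-smooth, every local minimum of $G$ satisfies*

$$F\le e_\infty+\frac{4H}{\kappa^2m}.$$

*For a general loss, take $H=\kappa\sqrt m/2$. Then $|G_H-F|\le2/(\kappa\sqrt m)$ on $\mathcal B$, and every local minimum of $G_H$ satisfies*

$$F\le e_\infty+\frac3{\kappa\sqrt m}.$$

**Proof** (a) Put $u=d/(\kappa\alpha)\ge2$, so that $m=(2u)^{2d+1}$. Choose

$$H=1/\alpha,\qquad\eta=\kappa^2\alpha^3/4,\qquad l=\lceil u^2\rceil^{d-1}.$$

Since $l\le(2u)^{2d-2}$, we have $K\ge u^3\ge4d/(\kappa\alpha)^3=d/(\kappa\eta)$. Also $4H\eta=(\kappa\alpha)^2\le1$. So Theorem 2 applies to $\mathcal L_H$, with $\epsilon/\kappa=\alpha$ and $2\eta\le\alpha/2$.

By Lemma 4 and $\mathcal L_H\le\mathcal L$, the width-$l$ optimum for $\mathcal L_H$ is at most $e_\infty+\alpha$. Passing from $\mathcal L_H$ back to $\mathcal L$ costs at most $\alpha/2$. The three claims follow from (6) and Theorem 2.

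(b) Here $K=m$, the second alternative in (8) holds, and $\epsilon=4H/(\kappa m)$. Every one-hidden-layer network is a parallel sum of single neurons. So (9) applies to minimizers of every width, which proves the first bound.

Applying that bound to $\mathcal L_H$ gives an excess of at most $\frac1{2H}+\frac{4H}{\kappa^2m}=\frac3{\kappa\sqrt m}$. On $\mathcal B$ we have $|G_H-F|\le\max\{\frac1{2H},2\eta\}\le\frac2{\kappa\sqrt m}$. ■

**Weight decay.** Let $d\ge3$, $N(\theta)=\frac1d\sum_k\|W^k\|_F^2$ and $F_{\rm wd}=R(\Phi_\theta)+\kappa N(\theta)$. Growing a lane to amplitude $t$ now costs order $t^{2/d}$, which outweighs any linear gain for small $t$. The correction must cancel this initial cost.

Let $\gamma=(2\kappa/H)^{d/(2d-2)}$, so that $\eta=H\gamma^2=2\kappa\gamma^{2/d}$. Take $\epsilon$ and $p$ from (3). With $\sigma_b=N(\theta^b)^{d/2}$, define

$$G_{\rm wd}=F_{\rm wd}+\min\Big\{\frac\eta2,\ \min_{b\le K}\big[c_b+p(\sigma_b)-\kappa\min\{\sigma_b,\gamma\}^{2/d}\big]\Big\}.$$

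This function is coercive. On the whole parameter space,

$$|G_{\rm wd}-F_{\rm wd}|\le\eta/2=\kappa\,(2\kappa/H)^{1/(d-1)},$$

which is $o(\kappa)$ as $\kappa\to0$.

**Theorem 6 (Weight decay)** *Let the loss be $H$-smooth, $d\ge3$, $\epsilon\le1$ and $K>\frac{2d}\eta\big(\frac d{2\kappa}\big)^{d/2}$. Then every local minimum $\theta$ of $G_{\rm wd}$ satisfies*

$$R(\Phi_\theta)\le R(\Phi_\vartheta)+\epsilon\prod_{k=1}^d\|V^k\|_F\tag{13}$$

*for every network $\vartheta=(V^1,\dots,V^d)$ of width $l$.*

**Proof** Write $f=\Phi_\theta$. We use $P\le\prod_k\|W^k\|_F\le N^{d/2}$.

Suppose first that no bracket in the definition of $G_{\rm wd}$ is below $\eta/2$ at $\theta$. Then $\theta$ is a local minimum of $F_{\rm wd}$. Differentiating along $t^{1/d}\theta$ and using convexity gives

$$\frac{2\kappa}dN(\theta)=-\langle R'(f),f\rangle\le R(0)-R(f)\le1.$$

By (2) and $\sum_b\sigma_b\le N^{d/2}$, some lane has $c_b+\sigma_b\le dN^{d/2}/K<\eta/2$. Since $p(\sigma_b)\le\sigma_b$, this is a contradiction.

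So a minimizing lane $b$ has bracket below $\eta/2$, which forces $\sigma_b<\gamma$. As in Step 2 of Theorem 2, $\theta$ is a local minimum of

$$R(\Phi_\theta)+\kappa\big(N(\theta)-N(\theta^b)\big)+c_b+p(\sigma_b).$$

Step 3, with $N$ in place of $B$, shows that the crossing edges vanish. Replacing $\theta^b$ by $t^{1/d}\theta^b$ multiplies $\sigma_b$ by $t$, and $\|\Phi_{\theta^b}\|\le\sigma_b$. The second difference in Step 4 is therefore at most $-H\tau^2\sigma_b^2$. Hence $\theta^b=0$.

Step 5 now gives $\langle R'(f),\Phi_\vartheta\rangle\ge-\epsilon N(\vartheta)^{d/2}$, and scaling $\theta$ gives $\langle R'(f),f\rangle\le0$. By convexity, $R(f)\le R(\Phi_\vartheta)+\epsilon N(\vartheta)^{d/2}$. To obtain (13), rescale the layers of $\vartheta$ to have equal Frobenius norms, or replace $\vartheta$ by zero if a layer vanishes. ■

## 5 Examples

### 5.1 Two Points (Classification with Cross-Entropy)

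**Setup.** Let $X$ be uniform on $\{-1,1\}$ and $Y=X$. Take the logistic loss and $\kappa=1/8$. Put $g(s)=\frac12\log(1+e^{-s})+\frac s8$. Then $g$ is convex, it is minimized at $\log3$, and $g(0)-g(1)>1/16$. Also $F(0)=2g(0)$.

**Proposition 7 (Bad minima and persistent saddles)** *For this dataset and all $d,m\ge2$:*

(a) *$F$ has a local minimum with $F>e(m)+1/16$.*

(b) *Let $\widetilde G$ be locally Lipschitz and coercive, and let $0\le\tau\le1/32$. Suppose that $\widetilde G\ge F-\tau$ everywhere, and that $\widetilde G\le F+\tau$ whenever all $|\theta_e|\le1$. Then $\widetilde G$ has a Clarke critical point with value above $\min\widetilde G+1/16$.*

**Proof** (a) On the open set where all weights are positive, $\Phi_\theta(1)=P$ and $\Phi_\theta(-1)=0$, so $F=g(P)+g(0)$. Every such point with $P=\log3$ is a local minimum. Two disjoint paths, one for each input, attain the value $2g(\log3)$. The difference is $g(0)-g(\log 3)>1/16$.

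(b) For $z$ in the closed unit ball $D\subset\mathbb R^m$, we define a network $\theta(z)$ whose last hidden layer has activations $h_i=Z(z_ix)$ and output weights $a_i=z_i$. For $d=2$, use $z$ as the first layer. For $d\ge3$, carry $Z(x)$ and $Z(-x)$ along two chains of edges of norm one. Feed them into neuron $i$ with weights $z_i^+=\max\{z_i,0\}$ and $z_i^-=\max\{-z_i,0\}$.

All edges of $\theta(z)$ have norm at most 1. By convexity,

$$F(\theta(z))=g(|z^+|^2)+g(|z^-|^2)\le F(0)-|z|^2\big(g(0)-g(1)\big).$$

Hence $\widetilde G(\theta(z))<F(0)-\tau$ on $\partial D$.

For an arbitrary network and a neuron $i$ of its last hidden layer, set

$$v_i=\tfrac12\mathbb E[Ya_ih_i(X)]-\kappa|a_i|r_i,\qquad\chi_i=\operatorname{sign}(a_i)\max\{v_i,0\},$$

with $r_i$ as in Lemma 1. The map $\chi$ is continuous, because $v_i=0$ when $a_i=0$. Convexity of the loss gives $F\ge F(0)-\sum_iv_i$. So $\chi=0$ implies $F\ge F(0)$.

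We have $\chi_i(\theta(z))=z_i|z_i|/8$, so $\langle\chi(\theta(z)),z\rangle>0$ on $\partial D$. By Brouwer's theorem, every continuous map $\Gamma$ on $D$ that agrees with $\theta(\cdot)$ on $\partial D$ meets $\{\chi=0\}$. Therefore

$$c=\inf_\Gamma\max_{z\in D}\widetilde G(\Gamma(z))\ \ge\ F(0)-\tau\ >\ \max_{z\in\partial D}\widetilde G(\theta(z)).$$

Coercivity gives the Palais–Smale condition. If $c$ were not a critical value, the deformation lemma for locally Lipschitz functions (Chang, 1981) would give a continuous map sending $\{\widetilde G\le c+\rho\}$ into $\{\widetilde G\le c-\rho\}$, for some $\rho>0$, and fixing $\theta(\partial D)$. This contradicts the definition of $c$.

Finally, two disjoint paths of weight one give $\min\widetilde G\le2g(1)+\tau<F(0)-\frac18+\tau$. So $c-\min\widetilde G>\frac18-2\tau\ge\frac1{16}$. ■

Thus "local minimum" cannot be replaced by "critical point" in Theorem 2, even for a correction that depends on the data. In particular, no such $\widetilde G$ is convex or satisfies a global Polyak–Łojasiewicz inequality.

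### 5.2 Gaussian Inputs (Regression with Absolute Loss)

**Setup.** Let $X\sim\mathcal N(0,I_n)$, $Y\equiv\mu=(2\pi)^{-1/2}$, $\mathcal L(y,z)=|y-z|$ and $\kappa\le\mu/2$. We show that the rate $m^{-1/2}$ in Theorem 5(b) cannot be improved uniformly in $n$.

The network $\frac1n\sum_iZ(x_i)$ gives $e_\infty\le\kappa+n^{-1/2}$. For any network, $\mathbb E\,\Phi_\theta\le\mu P$. Hence $P\ge1-R/\mu$ and $F\ge\kappa+R/2$.

A network of width $m\le n$ is a positively homogeneous function of an $m$-dimensional projection of $X$. Given the direction of that projection, it equals $a\rho$, where $a$ is fixed and $\rho$ has the chi distribution with $m$ degrees of freedom. The density of $\rho$ is at most 1, and $\Pr(\rho>2\sqrt m)\le1/4$.

Put $t=1/(32\sqrt m)$. If $|a\rho-\mu|\le t\mu$ and $\rho\le2\sqrt m$, then $a\ge\mu/(4\sqrt m)$. In that case $\rho$ lies in a fixed interval of length $2t\mu/a\le1/4$. So the error exceeds $t\mu$ with probability at least $1/2$, and $R\ge\mu/(64\sqrt m)$. For large $n$ we conclude that

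$$e(m)-e_\infty\ge\frac\mu{256\sqrt m}.$$

### 5.3 One Point (Weight Decay with Huber Loss)

**Setup.** Let $d\ge3$, take $\gamma,\eta$ as in Theorem 6, and let $\kappa$ be small enough that $8H\gamma\le1$ and $32\eta\le1$. Let $X\equiv1$ and $Y\equiv8\gamma$. Use the Huber loss, equal to $\frac H2(z-y)^2$ for $|z-y|\le1/H$. We show that (13) requires a correction of order $\eta$, whatever the width.

A single path fits the label, so (13) demands $R\le16\eta$. Let $c=32^{-d/(d-2)}$, so that $c^{2/d}=32c$. On the ball $\{N^{d/2}\le c\gamma\}$ we have $|\Phi_\theta(1)|\le c\gamma$, and so $R\ge49\eta/2$. On its boundary,

$$F_{\rm wd}(\theta)-F_{\rm wd}(0)\ge\tfrac\eta2c^{2/d}-8c\eta=8c\eta.$$

Every continuous function at uniform distance less than $4c\eta$ from $F_{\rm wd}$ therefore has a local minimum inside the ball. That minimum violates (13).

## 6 Related Work

Freeman and Bruna (2017) and Baturin (2026a,b) bound the energy gap for one hidden layer, with exponents that depend on the input dimension. Their paths free some neurons and then insert a good narrow network. Our correction makes those two moves available by local descent. Venturi et al. (2019) and Nguyen (2019) exclude bad valleys once the width exceeds an intrinsic dimension or the sample size. Kuditipudi et al. (2019) and Shevchenko and Mondelli (2020) connect dropout-stable solutions of deep networks. These results do not exclude bad local minima, which occur even for Gaussian inputs (Safran and Shamir, 2018).

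Closest to our argument are Haeffele and Vidal (2017) and Pieper and Petrosyan (2022). Following Bach et al. (2008), Haeffele and Vidal show that a local minimum of a parallel architecture is global *if* one branch is zero. Step 5 of Theorem 2 is a version of their argument. Pieper and Petrosyan use concave penalties for shallow networks, and obtain finite support and approximation guarantees for local minimizers over measures, where new neurons can always be inserted. Our contribution is to force an empty branch at a prescribed width, in a fully connected deep network, with a correction of vanishing size.

The function $p$ is the minimax concave penalty of Zhang (2010). Penalizing only the smallest components is the idea of the trimmed Lasso (Bertsimas et al., 2017).

Other modifications also eliminate bad local minima. Liang et al. (2018) and Kawaguchi and Kaelbling (2020) add an exponential neuron, which can move the minima to infinity (Sohl-Dickstein and Kawaguchi, 2019). Liang et al. (2022) obtain coercive objectives for rectified quadratic units, and Liang et al. (2021) treat shallow ReLU networks. In both, the width grows with the sample size. Shamir (2018) compares local minima of residual networks with linear predictors. We know of no earlier result that covers all local minima of a coercive objective for fully connected deep ReLU networks on arbitrary data, with an overparameterization factor independent of dimension and sample size.

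## 7 Discussion and Limitations

Our guarantees apply to local minima of the corrected objective, although their quality is measured by the original objective. Proposition 7(a) shows that some correction is needed. For smooth losses only the regularizer changes. For nonsmooth losses we also smooth the loss, and we do not know whether this can be avoided.

The absence of bad local minima does not make training fast. At an empty lane, the descent in Step 5 is of order $d$ in the size of the perturbation. Finding it means finding a narrow network correlated with the residual, and closely related problems are hard in high dimension (Froese et al., 2026). Corollary 3 accordingly has no rate.

We prove optimality of the width exponent only for one hidden layer and general Lipschitz losses. For $d\ge3$, the rates $K^{-1/2}$ and $m^{-1/(2d+1)}$ may be improvable. Theorem 6 controls the risk rather than the regularized objective. Its width requirement grows at least exponentially with depth, and its correction vanishes with $\kappa$ rather than with $m$. Section 5.3 shows that this last feature is unavoidable for the bound (13).

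## 8 Conclusion

For smooth convex Lipschitz losses, the path-norm-regularized landscape of a wide deep ReLU network is, up to rescaling of neurons, close to an explicit landscape whose local minima all lie in a narrow band. The sublevel sets above that band are connected, and one correction serves all normalized data distributions. Nonsmooth convex Lipschitz losses are covered after smoothing the loss. Saddles with constant excess loss can survive every small coercive correction.
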